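# Entrywise initialization for dictionary learning: The Critical Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate an entrywise initial estimate has to be for dictionary learning to be possible. We work in the model of Chatterji and Bartlett, whose conditions on the $s$-sparse codes involve only two coordinates at a time. For incoherent $d\times r$ dictionaries whose small submatrices have bounded norm, the answer changes abruptly at $s\asymp r^{1/3}$. Below this level no initial estimate is needed. Above it, and for $s=o(\sqrt r)$, the critical radius in the matrix infinity norm is $1/\sqrt{2d}$. A polynomial time alternating algorithm converges linearly from any fixed fraction of this radius. At the radius itself no estimator succeeds, for an infinite family of parameters starting at $s=(16r)^{1/3}$. The lower bound comes from a code distribution that is invariant under a finite Radon transform. It also shows that the radius of order $1/s$ claimed by Chatterji and Bartlett cannot be attained by any algorithm under their pairwise conditions.

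## 1 Introduction

In dictionary learning we observe independent samples
$$y^k=A^*x^{k*},\qquad k=1,\dots,n,$$
where the dictionary $A^*\in\mathbb R^{d\times r}$ is fixed and each code $x^{k*}\in\mathbb R^r$ has $s$ non-zero entries. The task is to estimate $A^*$, up to the order and signs of its columns. Guarantees for alternating methods usually require an initial estimate $A^{(0)}$ close to $A^*$.

The analysis of Chatterji and Bartlett [7] has two unusual features. First, closeness is measured entry by entry: an assumption added in their erratum asks that $\|A^{(0)}-A^*\|_\infty\le R$, with $R$ of order $1/s$. Second, their conditions on the codes, as spelled out and as used in their proofs, constrain only pairs of coordinates. This raises a question about the model itself. *What is the largest $R$ for which the dictionary can be recovered by any procedure?*

We find that the answer is infinite for very sparse codes, and then drops to a value that does not depend on $s$. Once $s^3$ is comparable to $r$, the same data can have a second sparse representation whose atoms are nearly orthogonal to all the true ones. The initial estimate must choose between the two, so its columns must lie within $45^\circ$ of the truth. This is what an entrywise radius below $1/\sqrt{2d}$ guarantees.

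### 1.1 Related Work

Agarwal et al. [1] prove local convergence from column-wise distance $O(1/s^2)$. Arora et al. [3] allow distance $O(1/\log d)$, together with an operator norm bound on the initial error. Their values are pairwise independent given the *entire* support, whereas [7] conditions only on the two coordinates being active. Our lower bound does not apply to the model of [3]. Ruetz and Schnass [14] assume independent signs. They allow distances approaching $\sqrt2$ when the initial dictionary is itself well conditioned and has a diagonally dominant cross-Gram matrix with $A^*$.

Without initialization, Arora, Ge and Moitra [4] need $s\lesssim r^{(k-1)/(2k-1)}$ when the values are independent and the supports have bounded $k$-wise moments. For dependent values they obtain approximate recovery when $s\lesssim r^{1/4}$, under a condition on triples. The condition $s^3\lesssim r$ appears in the clustering analysis of Agarwal, Anandkumar and Netrapalli [2], for uniformly random supports. Thus the exponent $1/3$ has occurred in sufficient conditions, but we know of no matching impossibility result. Much denser codes can be handled under conditions on higher moments [6].

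Awasthi and Vijayaraghavan [5] give a non-identifiable example, built from blocks of four atoms, in which every pair of atoms occurs with non-negligible probability. In our example all pairs have exactly the uniform law, the atoms are incoherent, and every atom is ambiguous. Ribot, Seigal and Zwiernik [13] show that square mixing matrices are identifiable for *generic* pairwise mean independent sources. Our results make no genericity assumption.

### 1.2 Contributions

We give an algorithm that converges whenever $R\le(1-\kappa)/\sqrt{2d}$, for any fixed $\kappa>0$ and $s\lesssim\sqrt r$. It uses a single batch of $O(r\varepsilon^{-2}\log r)$ samples for accuracy $\varepsilon$. It needs no bound on the operator norm of $A^*$ or of the initial error. For $s\lesssim r^{1/3}$ we remove the initial estimate altogether. That version runs in polynomial time when $A^*$ has bounded operator norm.

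We then show that the constant $1/\sqrt2$ and the exponent $1/3$ are both optimal. This holds even for orthogonal dictionaries, codes with entries in $\{0,\pm1\}$, a known code distribution and infinitely many samples.

Several tools are borrowed. Thresholding followed by signed averaging appears in [3, 15], and common neighbours of two samples in [2, 4]. The spectral filter comes from robust and list-decodable mean estimation [8, 9]. The lower bound starts from the classical duality of points and planes in a three-dimensional finite geometry, which sends lines to lines (see [11] for its role in intersecting families). We turn this duality into a signed distribution whose pair marginals are exactly uniform.

### 1.3 Organization

Section 2 describes the algorithm, and Section 3 states the assumptions and results. Section 4 proves convergence, using lemmas from Appendices A and B. The lower bound is proved in Appendix C, which can be read independently.

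**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. For a matrix $W$, we write $W_j$ for its $j$th column, $\|W\|_{op}$ and $\|W\|_F$ for its operator and Frobenius norms, and $\|W\|_\infty$ for the largest absolute value of an entry. For a function $f$ of the sample index and a set $F$ of indices, put
$$\hat{\mathbb E}f=\frac{r}{ns}\sum_{k=1}^nf(k),\qquad \nu(F)=\hat{\mathbb E}\,\mathbb I_F .$$
With this scaling, the samples that use a given atom have mass about one. Inside $\hat{\mathbb E}$ and $\nu$, the symbols $y$ and $x$ stand for $k\mapsto y^k$ and $k\mapsto x^{k*}$.

## 2 Algorithm

> **Algorithm 1.** Input: the samples, a number of steps $T$, and optionally $A^{(0)}$.
>
> 1. *If $A^{(0)}$ is given.* For each $j$, let $u=A^{(0)}_j/\|A^{(0)}_j\|$. Choose an accepted $v\in\mathcal L(u)$ with $\langle u,v\rangle\ge1/\sqrt2$, and set $b_j=\mathrm{Av}(\phi_{v,\tau})$.
> 2. *Otherwise.* Compute $\mathrm{Av}(\phi_{v,\tau})$ for every accepted $v\in\mathcal L$. Let $b_1,b_2,\dots$ be a maximal subfamily whose pairwise inner products have absolute value at most $1/2$.
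> 3. For each $j$, repeat the following $T$ times.
>    - Set $\phi=\phi_{b_j,m/2}$ and $\zeta=\phi\,(I-b_jb_j^\top)y$.
>    - Set $\omega=\mathrm{Filter}(\zeta,\{\phi\ne0\},1,\Delta_0)$.
>    - Replace $b_j$ by the normalization of $b_j+\hat{\mathbb E}[\omega\zeta]$.
>
> Output the matrix $A^{(T)}$ with columns $b_j$.

The subroutines are defined below. The parameters depend only on the constants $m,M,\Lambda,\kappa$ of Section 3.1; when there is no initial estimate, take $\kappa=1/2$. Set
$$\rho=\min\Big\{\frac\kappa4,\frac{m^2}{64M^2\Lambda}\Big\},\qquad \tau=\frac{\rho m}2 .$$
Then choose positive constants
$$\Delta_0,\quad\gamma,\quad\Delta_1,\quad\lambda,\quad 1/K,\quad\eta \tag{1}$$
in this order, with $K$ an integer. Each is taken sufficiently small in terms of $m,M,\Lambda,\kappa$ and its predecessors. We have not optimized them.

### 2.1 Sign Estimates and the Acceptance Test

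A vector $v$ and a threshold $t>0$ label the samples by
$$\phi_{v,t}=\operatorname{sgn}\langle v,y\rangle\;\mathbb I(|\langle v,y\rangle|\ge t).$$
For any labelling $\phi$, let $\mathrm{Av}(\phi)$ be the normalization of $\hat{\mathbb E}[\phi y]$, or an arbitrary unit vector if this average is zero. A unit vector $v$ is *accepted* if
$$\nu\{|\langle v,y\rangle|\ge m/2\}\ge\tfrac12\qquad\text{and}\qquad\nu\{|\langle v,y\rangle|\ge\tau\}\le1+\gamma .$$
So an accepted vector responds to about as many samples as a single atom does.

### 2.2 The Filter

The procedure $\mathrm{Filter}(\zeta,N,K',\lambda')$ starts from the weights $\omega=\mathbb I_N$. While the $K'$th largest eigenvalue of $\hat{\mathbb E}[\omega\zeta\zeta^\top]$ exceeds $\lambda'$, it lets $P$ be the projection onto the top $K'$ eigenvectors and updates
$$\omega_k\leftarrow\omega_k\Big(1-\frac{\|P\zeta^k\|^2}{H}\Big),\qquad H=\max_{k:\,\omega_k>0}\|P\zeta^k\|^2 .$$
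Each pass sets a positive weight to zero, so there are at most $n$ passes.

### 2.3 Candidate Lists

Given a unit vector $u$, let $\omega=\mathrm{Filter}(y,\{\phi_{u,m/4}\ne0\},K,\lambda)$, and let $V$ be the span of the top $K$ eigenvectors of $\hat{\mathbb E}[\omega yy^\top]$. If $d<K$, simply take $V=\mathbb R^d$. The list $\mathcal L(u)$ is a $\Delta_1/2$-net of the unit sphere of $V$, and has constant size.

Without an initial estimate there are two choices for $\mathcal L$. The *net list* is a $\Delta_1$-net of the unit sphere of $\mathbb R^d$. The *pair list* consists of the $n^2$ vectors
$$\mathrm{Av}(\phi^{k,k'}),\qquad \phi^{k,k'}=\phi_{y^k,m^2/2}\cdot|\phi_{y^{k'},m^2/2}| .$$

## 3 Main Results and Assumptions

### 3.1 Assumptions

Fix $0<m\le1\le M$, $\Lambda\ge1$ and $\kappa\in(0,1)$. Let $\eta$ be the constant in (1).

**Assumptions on $A^*$**

**(A1) Incoherence.** *The columns are unit vectors, and $|\langle A^*_j,A^*_l\rangle|\le\mu/\sqrt d\le\eta/s$ for $j\ne l$.*

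**(A2) Bounded small submatrices.** *Every submatrix formed by at most $\lceil s^2/\eta^2\rceil$ columns has operator norm at most $\Lambda$.*

Assumption (A2) takes the place of the max-norm and separation conditions of [7]. It holds in each of the following cases, and in the last two the operator norm may grow with the dimension.

- $\|A^*\|_{op}\le\Lambda$.
- $s^2\mu/\sqrt d\le\eta^2$, with $\Lambda=\sqrt2$, by Gershgorin's theorem.
- $A^*$ is a normalized random sign matrix with $d\gtrsim\eta^{-2}s^2\log r$, with $\Lambda=2$ and high probability [10, Chapter 9].

**Assumption on the initial estimate**

**(B1)** *For every $j$, $\|A^{(0)}_j-A^*_j\|\le(1-\kappa)/\sqrt2$.*

In particular, (B1) holds if $\|A^{(0)}-A^*\|_\infty\le(1-\kappa)/\sqrt{2d}$.

**Assumptions on $x^*$**

**(C1) Support.** *The code has $s\ge2$ non-zero entries, and for all $j\ne l$,*
$$\Pr(x^*_j\neq0,\ x^*_l\ne0)=\frac{s(s-1)}{r(r-1)} .$$

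**(C2) Values.** *There is a law $\mathcal D$ on $\{t:m\le|t|\le M\}$, with mean zero and variance one, such that for all $j\neq l$, given that $x_j^*$ and $x_l^*$ are non-zero, they are independent with law $\mathcal D$.*

These are the distributional conditions of [7], in the pairwise form displayed there.

### 3.2 Main Results

Let $\varepsilon,\delta\in(0,1)$, and let $C_*$ be a large constant depending on $m,M,\Lambda,\kappa$. Running times count arithmetic operations and eigendecompositions.

**Theorem 1.** *Assume (A1), (A2), (B1), (C1), (C2) and $s^2\le\eta^2r$. If $n\ge C_*r\varepsilon^{-2}\log(r/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_j\|A^{(T)}_j-A^*_j\|\le(1-m/2)^T+\varepsilon\qquad\text{for all }T. \tag{2}$$
*Its running time is polynomial in $n,d,r,T$.*

**Theorem 2.** *Assume (A1), (A2), (C1), (C2) and $s^3\le\eta^2r$. If $n\ge C_*r(s+\varepsilon^{-2})\log(r/\delta)$, then with probability at least $1-\delta$, Algorithm 1 with the net list and no initial estimate returns $r$ columns that satisfy (2) up to order and signs. If $\|A^*\|_{op}\le\Lambda$, the same holds with the pair list, and the running time is polynomial.*

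**Theorem 3.** *Let $q\ge4$ be a power of two, let $2\le h\le q/2$ be an integer, and put $r=q^3/2$ and $s=hq$. There is a law for $x^*\in\{0,\pm1\}^r$ satisfying (C1) and (C2) with the following property. In each case below there are $A,B\in\mathbb R^{d\times r}$ with unit columns and $\|A^\top B\|_\infty<1/2$, such that $Ax^*$ and $Bx^*$ have the same distribution.*

*(a) For $d=r$: both matrices are orthogonal, $\|A^\top B\|_\infty\le1/q$, and $\|A-B\|_\infty\le\sqrt{2/d}$.*

*(b) For any $\eta\in(0,1)$ and $C_0\eta^{-2}s^2\log^4r\le d\le r$: both satisfy (A1) and (A2) with $\Lambda=2$, and $\|A-B\|_\infty\le\sqrt{2/d}$.*

*(c) For $d=r$ and $s\le c_0\sqrt d$: both satisfy all the assumptions of [7, Section 3.1] in their displayed form, with the common initial estimate $(A+B)/2$.*

*Here $C_0$ and $c_0$ are positive absolute constants.*

The choice $h=2$ gives $s=(16r)^{1/3}$. In (a) and (b), the matrix $A^{(0)}=(A+B)/2$ is within $1/\sqrt{2d}$ of both dictionaries in every entry. On the other hand, $\|A_j\pm B_l\|>1$ for all $j,l$. Hence any estimator, given this $A^{(0)}$ and any number of samples, has column-wise error above $1/2$ with probability at least $1/2$ under one of the two models. This remains true after reordering its columns and changing their signs.

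Orthogonal matrices satisfy (A1) and (A2) for every $\eta$, so the three theorems give the following.

**Corollary 4.** *Let $R_*(d,s)$ be the supremum of the radii $R$ at which some estimator is consistent, up to order and signs, for every orthogonal $A^*\in\mathbb R^{d\times d}$, every code law satisfying (C1) and (C2), and every $A^{(0)}$ with $\|A^{(0)}-A^*\|_\infty\le R$. There is $c=c(m,M)>0$ such that*
$$R_*(d,s)=\begin{cases}\infty,& s\le c\,d^{1/3},\\[2pt] \dfrac{1-o(1)}{\sqrt{2d}},&(16d)^{1/3}\le s=o(\sqrt d),\end{cases}$$
*where the second line holds along the parameters of Theorem 3.*

**Remark 5.** Part (c) contradicts [7, Theorem 3] under the pairwise conditions, which are the only distributional facts used in its proof. The gap is in the sparse regression step. The sensitivity $\kappa_\infty$ in [7, Appendix B] is defined with a factor $1/d$, although the columns have unit norm. Testing it on a coordinate vector gives $\kappa_\infty\le1/d$, so the required bound $\kappa_\infty\ge1/4$ fails for $d>4$. Our counterexample says nothing about the narrower model with uniformly random supports and jointly independent values.

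## 4 Proof of Convergence

We isolate four properties of the sample and argue deterministically from them. This is what allows the same sample to be reused at every step.

Write $a_j=A^*_j$, and define
$$\Omega_j=\{k:x^{k*}_j\neq0\},\qquad\sigma_j=\operatorname{sgn}x_j,\qquad\xi_j=y-x_ja_j .$$
Let $\alpha\in[m,1]$ be the mean of $|t|$ under $\mathcal D$. Put $\theta=2\eta^2/s$ for Theorem 1 and $\theta=2\eta^2/s^2$ for Theorem 2. Call the sample *regular* if, for all $j\ne l$,

- **(E1)** $|\nu(\Omega_j)-1|\le\eta$;
- **(E2)** $\nu(\Omega_j\cap\Omega_l)\le\theta$;
- **(E3)** $\hat{\mathbb E}[xx^\top]\preceq2I$;
- **(E4)** $\|\hat{\mathbb E}[\sigma_jy]-\alpha a_j\|\le\eta\varepsilon$.

By Lemma 10, the sample is regular with probability at least $1-\delta$. We assume regularity here and in Appendices A.1 and B. The letter $C$ denotes constants that depend only on $m,M,\Lambda$, and in particular not on the parameters in (1).

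**Proof of Theorems 1 and 2.**

*Step 1: entering the basin from an initial estimate.* Fix $j$, and let $u$ be the normalized $j$th column of $A^{(0)}$. By (B1), the angle between $u$ and $a_j$ is acute and has sine at most $(1-\kappa)/\sqrt2$. Since the sine is 1-Lipschitz, this angle is at most $\pi/4-\kappa/2$.

By Lemma 13, $\mathcal L(u)$ contains a vector within $\Delta_1$ of $a_j$. This vector is accepted, by Lemma 8(a), and its angle with $u$ is at most $\pi/4$. So the algorithm has a vector to choose. Any vector $v$ it chooses makes an angle of at most $\pi/2-\kappa/2$ with $a_j$, and therefore
$$\langle v,a_j\rangle\ge\sin(\kappa/2)\ge\rho .$$
Lemma 8(b) now gives $\|b_j-a_j\|\le\Delta_0$.

*Step 2: entering the basin without an initial estimate.* By Lemma 15, every accepted $v$ has $|\langle v,a_j\rangle|\ge\rho$ for some $j$. By Lemma 8(b), $\mathrm{Av}(\phi_{v,\tau})$ is then within $\Delta_0$ of $\pm a_j$.

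Conversely, for each $j$ the list contains a vector within $\Delta_1$ of $\pm a_j$. This is immediate for the net list, and is Lemma 16 for the pair list. Such a vector is accepted, so every atom is represented.

Two representatives of the same atom have absolute inner product at least $1-2\Delta_0>1/2$. For different atoms it is at most $\eta+2\Delta_0<1/2$. The algorithm therefore keeps exactly one representative of each atom. After changing order and signs, $\|b_j-a_j\|\le\Delta_0$ for all $j$.

*Step 3: contraction.* Let $b$ be a unit vector with $e=\|b-a_j\|\le\Delta_0$. Put $\Pi=I-bb^\top$ and $\phi=\phi_{b,m/2}$, and define
$$N=\{\phi\ne0\},\qquad D=\{\phi\ne\sigma_j\},\qquad G=\Omega_j\setminus D .$$
Then $G\subseteq N$, and both $N\setminus G$ and $\Omega_j\setminus G$ lie in $D$. Lemma 7(a) gives $\nu(D)\le Ce^2$. Since $\|\Pi a_j\|\le e$, Lemma 6(c) shows that for every unit vector $w$,
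$$\hat{\mathbb E}[\langle w,\Pi y\rangle^2\mathbb I_{\Omega_j}]\le C(e^2+\eta^2)\le\Delta_0/2. \tag{3}$$

Thus Lemma 9 applies with $\beta=1/2$. Together with the stopping rule of the filter, it yields
$$\hat{\mathbb E}[(1-\omega)\mathbb I_G]\le\nu(N\setminus G)\le\nu(D),\qquad\hat{\mathbb E}[\omega\zeta\zeta^\top]\preceq\Delta_0I. \tag{4}$$
Let $g=\hat{\mathbb E}[\omega\zeta]$. On $G$ we have $\zeta=\sigma_j\Pi y$, so
$$g-\hat{\mathbb E}[\sigma_j\Pi y]=\hat{\mathbb E}[\omega\zeta\,\mathbb I_{N\setminus G}]-\hat{\mathbb E}[(1-\omega\mathbb I_G)\sigma_j\Pi y].$$
The weights $1-\omega\mathbb I_G$ have total mass at most $2\nu(D)$ on $\Omega_j$. By Cauchy–Schwarz, (3) and (4), each term on the right has norm at most $\sqrt{\Delta_0\nu(D)}$. Using (E4),
$$\|g-\alpha\Pi a_j\|\le C\sqrt{\Delta_0}\,e+\eta\varepsilon .$$

Next, $\langle b,a_j\rangle=1-e^2/2$, which gives
$$b+\alpha\Pi a_j-a_j=(1-\alpha)(b-a_j)+\tfrac12\alpha e^2\,b .$$
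As $g\perp b$, we have $\|b+g\|\ge1$. Normalizing $b+g$ is therefore a projection onto the unit ball, and cannot increase its distance to $a_j$. The new error is at most
$$\big(1-m+\Delta_0/2+C\sqrt{\Delta_0}\big)e+\eta\varepsilon\le(1-m/2)e+\eta\varepsilon .$$
For $\eta\le m\Delta_0/2$, the iterates stay within $\Delta_0$ of $a_j$. After $T$ steps the error is at most $(1-m/2)^T\Delta_0+2\eta\varepsilon/m$, which proves (2). The running times follow from the sizes of the lists and the bound on the number of filter passes. ∎

## 5 Conclusion

Under pairwise conditions on the codes, an initial estimate becomes statistically necessary at sparsity $r^{1/3}$, and the accuracy it then needs is $1/\sqrt{2d}$ per entry. Some questions remain. We do not know whether (A2) can be dropped, or whether Theorem 2 has a polynomial time version under (A2) alone. Our lower bound uses special values of $r$ and $s$, and it would be good to cover all values. Finally, one can constrain triples of coordinates in place of pairs, and ask whether the exponent $2/5$ of [4] is then the true threshold.

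## A Additional Details for the Proof of Convergence

### A.1 Proofs of Auxiliary Lemmas

For $v\in\mathbb R^d$, obtain $c(v)$ from $A^{*\top}v$ by keeping the $\lceil s^2/\eta^2\rceil$ coordinates of largest magnitude and setting the others to zero. By (A2), $\|c(v)\|\le\Lambda\|v\|$. Each discarded coordinate therefore has magnitude at most $\Lambda\eta\|v\|/s$. For every $s$-sparse $z$ with entries bounded by $M$, it follows that
$$|\langle v,A^*z\rangle-\langle c(v),z\rangle|\le\Lambda M\eta\|v\|. \tag{5}$$

Let $x_{-j}$ be $x$ with its $j$th coordinate set to zero, so that $\xi_j=A^*x_{-j}$. For any $c\in\mathbb R^r$, Cauchy–Schwarz gives $\langle c,x_{-j}\rangle^2\le sM^2\sum_{l\ne j}c_l^2\mathbb I_{\Omega_l}$. By (E2),
$$\hat{\mathbb E}[\langle c,x_{-j}\rangle^2\mathbb I_{\Omega_j}]\le sM^2\theta\|c\|^2. \tag{6}$$

**Lemma 6.** *For every $v\in\mathbb R^d$, every $j$ and every set $F$ of samples:*

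*(a) $\hat{\mathbb E}[\langle v,y\rangle^2\mathbb I_F]\le C(1+\nu(F))\|v\|^2$.*

*(b) $\nu\{|\langle v,y\rangle|\ge t\}\le8\Lambda^2\|v\|^2/t^2$ whenever $t>2\Lambda M\eta\|v\|$.*

*(c) $\hat{\mathbb E}[\langle v,\xi_j\rangle^2\mathbb I_{\Omega_j}]\le C\eta^2\|v\|^2$.*

*(d) $|\langle a_j,\xi_j\rangle|\le M\eta$ on every sample.*

**Proof.** By (E3), $\hat{\mathbb E}\langle c(v),x\rangle^2\le2\Lambda^2\|v\|^2$. With (5) this gives (a). For (b), the event in question implies $|\langle c(v),x\rangle|\ge t/2$, and we apply Markov's inequality. Part (c) follows from (5), (6), (E1) and $s\theta\le2\eta^2$. Part (d) follows from (A1). ∎

**Lemma 7.** *Let $v$ be a unit vector and let $\tau\le t\le m/2$.*

*(a) $\nu\{\phi_{v,t}\ne\sigma_j\}\le C\|v-a_j\|^2/t^2$.*

*(b) If $\langle v,a_j\rangle\ge2t/m$, then $\nu(\Omega_j\cap\{\phi_{v,t}\ne\sigma_j\})\le C\eta^2/t^2$.*

*(c) Every labelling $\phi$ with values in $\{0,\pm1\}$ satisfies $\|\mathrm{Av}(\phi)-a_j\|\le C\big(\sqrt{\nu\{\phi\ne\sigma_j\}}+\eta\big)$.*

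**Proof.** (a) Suppose $|\langle v-a_j,y\rangle|<t/2$. By Lemma 6(d), $|\langle v,y\rangle-x_j|<t$. Since $x_j=0$ or $|x_j|\ge2t$, the label is correct. Lemma 6(b) bounds the mass of the remaining samples; it applies because $\eta$ is small compared with $\tau$.

(b) On $\Omega_j$ we have $\sigma_j\langle v,y\rangle\ge2t-|\langle v,\xi_j\rangle|$. Apply Markov's inequality and Lemma 6(c).

(c) Let $F=\{\phi\ne\sigma_j\}$. We may assume $\nu(F)\le1$, since the claim is otherwise trivial. Cauchy–Schwarz and Lemma 6(a) give $\|\hat{\mathbb E}[(\phi-\sigma_j)y]\|\le C\sqrt{\nu(F)}$. Conclude with (E4) and the elementary bound
$$\|\mathrm{Av}(\phi)-a_j\|\le\frac2\alpha\,\|\hat{\mathbb E}[\phi y]-\alpha a_j\| . \qquad ∎$$

The next lemma shows that an accepted vector either leads to an atom or is almost orthogonal to all of them.

**Lemma 8.** *Let $v$ be a unit vector.*

*(a) If $\|v-a_j\|\le\Delta_1$, then $v$ is accepted.*

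*(b) If $v$ is accepted and $\langle v,a_j\rangle\ge\rho$, then $\|\mathrm{Av}(\phi_{v,\tau})-a_j\|\le\Delta_0$.*

*The same statements hold with $-a_j$ in place of $a_j$.*

**Proof.** (a) For $t\in\{\tau,m/2\}$, Lemma 7(a) and (E1) give
$$|\nu\{\phi_{v,t}\ne0\}-1|\le\eta+C\Delta_1^2/\tau^2\le\gamma .$$

(b) By Lemma 7(b), $\phi_{v,\tau}$ agrees with $\sigma_j$ on all of $\Omega_j$ except for mass $C\eta^2/\tau^2$. Its support has mass at most $1+\gamma$. Hence the part of its support outside $\Omega_j$ has mass at most $\gamma+\eta+C\eta^2/\tau^2$. Altogether $\nu\{\phi_{v,\tau}\ne\sigma_j\}\le2\gamma$, and Lemma 7(c) applies.

For the last assertion, replace $v$ by $-v$. ∎

The following is the usual invariant of the filter [8, 9].

**Lemma 9.** *Let $G\subseteq N$. Suppose $\hat{\mathbb E}[\|P\zeta\|^2\mathbb I_G]\le\beta K'\lambda'$ for every orthogonal projection $P$ of rank $K'$. Then $\omega=\mathrm{Filter}(\zeta,N,K',\lambda')$ satisfies*
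$$\hat{\mathbb E}[(1-\omega)\mathbb I_G]\le\beta\,\hat{\mathbb E}[(1-\omega)\mathbb I_N].$$

**Proof.** A pass removes total mass $\hat{\mathbb E}[\omega\|P\zeta\|^2]/H>K'\lambda'/H$. It removes at most $\beta K'\lambda'/H$ from $G$. Sum over the passes. ∎

### A.2 Finite Sample Guarantees

**Lemma 10.** *Under the hypotheses of Theorem 1 or Theorem 2, the sample is regular with probability at least $1-\delta$.*

**Proof.** Let $p=s/r$. Whenever $x_j^*\ne0$, exactly $s-1$ other coordinates are non-zero. Summing (C1) and (C2) over $l$ therefore shows that $\Pr(x^*_j\ne0)=p$, and that $x_j^*$ then has law $\mathcal D$. Consequently
$$\mathbb E[xx^\top]=pI,\qquad \mathbb E[\sigma_jy]=p\alpha a_j .$$

We apply Theorem 11 to centered summands three times.

- For (E1), use $\mathbb I_{\Omega_j}$ and deviation $np\eta$. The failure probability is at most $2e^{-np\eta^2/C}$.
- For (E2), use $\mathbb I_{\Omega_j\cap\Omega_l}$ and deviation $np\theta/2$. The sparsity hypothesis gives $p\le\theta/2$, so each indicator has mean at most $p^2\le p\theta/2$. The failure probability is at most $2e^{-np\theta/C}$.
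- For (E4), use $\sigma_jy$ and deviation $np\eta\varepsilon$. By (A2), $\|\sigma_jy\|\le\Lambda M\sqrt s$ and $\mathbb E\|\sigma_jy\|^2\le p\Lambda^2M^2s$. The failure probability is at most $2e^{-n\eta^2\varepsilon^2/(Cr)}$.

For (E3), Theorem 12 with $\|x\|^2\le sM^2$ gives failure probability at most $r(\mathrm e/4)^{n/(rM^2)}$.

Finally, $p\theta$ equals $2\eta^2/r$ for Theorem 1 and $2\eta^2/(rs)$ for Theorem 2. A union bound over $j$ and $l$ completes the proof. ∎

### A.3 Concentration Theorems

**Theorem 11** (Bernstein form of [12, Theorem 3.4]). *Let $Z_k$ be independent centered vectors in a Euclidean space, with $\|Z_k\|\le L$ and $\sum_k\mathbb E\|Z_k\|^2\le w$. Then*
$$\Pr\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2w+2Lt/3}\Big).$$

**Theorem 12** ([16, Theorem 1.1]). *Let $Z_k$ be independent positive semidefinite $r\times r$ matrices, with $\|Z_k\|_{op}\le L$ and $\|\sum_k\mathbb EZ_k\|_{op}=w$. Then*
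$$\Pr\Big(\Big\|\sum_kZ_k\Big\|_{op}\ge2w\Big)\le r(\mathrm e/4)^{w/L}.$$

## B Analysis of the Candidate Lists

### B.1 With an Initial Estimate

**Lemma 13.** *If $u$ is a unit vector with $\langle u,a_j\rangle\ge1/2$, then $\mathcal L(u)$ contains a vector within $\Delta_1$ of $a_j$.*

**Proof.** We may assume $d\ge K$. Let $N=\{\phi_{u,m/4}\ne0\}$ and $G=N\cap\Omega_j$. Lemma 6(b) gives $\nu(N)\le C$. Lemma 7(b) and (E1) give $\nu(G)\ge3/4$.

Let $P$ be a projection of rank $K$. Applying Lemma 6(c) to an orthonormal basis of its range gives
$$\hat{\mathbb E}[\|Py\|^2\mathbb I_G]\le C(1+K\eta^2).$$
By Lemma 9, the filter removes from $G$ a mass of at most $C(1/K+\eta^2)/\lambda\le1/4$. Hence $\hat{\mathbb E}[\omega\mathbb I_G]\ge1/2$.

Let $w$ be a unit vector orthogonal to $V$. By the stopping rule, $\hat{\mathbb E}[\omega\langle w,y\rangle^2]\le\lambda$. On $G$ we have
$$m^2\langle w,a_j\rangle^2\le2\langle w,y\rangle^2+2\langle w,\xi_j\rangle^2 .$$
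Multiply by $\omega\mathbb I_G$, apply $\hat{\mathbb E}$ and use Lemma 6(c). This gives $\langle w,a_j\rangle^2\le C(\lambda+\eta^2)\le\Delta_1^2/16$. Thus $a_j$ is within $\Delta_1/4$ of $V$, and so within $\Delta_1/2$ of the unit sphere of $V$. ∎

### B.2 Without an Initial Estimate

In this subsection $\theta=2\eta^2/s^2$. The next inequality is where the condition $s^3\lesssim r$ enters: it lets pair probabilities control fourth moments.

**Lemma 14.** *Every positive semidefinite $Q\in\mathbb R^{r\times r}$ satisfies*
$$\hat{\mathbb E}(x^\top Qx)^2\le4M^4\Big(\sum_lQ_{ll}^2+\frac{\eta^2}{s^2}(\operatorname{tr}Q)^2+\eta^2\|Q\|_F^2\Big).$$

**Proof.** By (E1) and (E2), the diagonal part satisfies
$$\hat{\mathbb E}\Big(\sum_lQ_{ll}x_l^2\Big)^2\le M^4\Big(2\sum_lQ_{ll}^2+\theta(\operatorname{tr}Q)^2\Big).$$
The off-diagonal part has at most $s^2$ non-zero terms on each sample. By Cauchy–Schwarz,
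$$\hat{\mathbb E}\Big(\sum_{j\ne l}Q_{jl}x_jx_l\Big)^2\le s^2M^4\sum_{j\ne l}Q_{jl}^2\,\nu(\Omega_j\cap\Omega_l)\le2M^4\eta^2\|Q\|_F^2 .$$
Combine the two bounds using $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma 15.** *Every accepted vector $v$ has $\max_j|\langle v,a_j\rangle|\ge\rho$.*

**Proof.** Let $c=c(v)$. By acceptance and (5), $\nu\{|\langle c,x\rangle|\ge m/4\}\ge1/2$. Lemma 14 with $Q=cc^\top$ then gives
$$\frac{m^4}{512}\le\hat{\mathbb E}\langle c,x\rangle^4\le4M^4\big(\Lambda^2\|c\|_\infty^2+2\eta^2\Lambda^4\big).$$
For small $\eta$ this forces $\|c\|_\infty\ge m^2/(64M^2\Lambda)\ge\rho$. ∎

**Lemma 16.** *If $\|A^*\|_{op}\le\Lambda$, then for every $j$ the pair list contains a vector within $\Delta_1$ of $\pm a_j$.*

**Proof.** Say that an index $k\in\Omega_j$ *errs* on a sample if $|\langle\xi_j^k,\xi_j\rangle|\ge m^2/4$ there. By Lemma 6(d),
$$|\langle y^k,y\rangle-x_j^{k*}x_j|\le2M^2\eta+|\langle\xi_j^k,\xi_j\rangle| .$$
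So wherever $k$ does not err, $\phi_{y^k,m^2/2}=\operatorname{sgn}(x_j^{k*})\,\sigma_j$.

For each sample, let $\pi$ be the fraction of indices $k\in\Omega_j$ that err on it. Put $\Sigma=\hat{\mathbb E}[\xi_j\xi_j^\top\mathbb I_{\Omega_j}]$. Markov's inequality and (E1) give $\pi\le C\xi_j^\top\Sigma\xi_j$. By (6) and the operator norm bound,
$$\|\Sigma\|_{op}\le C\eta^2/s,\qquad\|\xi_j\|^2\le Cs,\qquad\operatorname{tr}\Sigma\le Cs .$$
In particular, $\pi\le C\eta^2$ on every sample.

Outside $\Omega_j$ we have $\xi_j=y$, so $\pi\le Cx^\top Qx$ with $Q=A^{*\top}\Sigma A^*$. Here $\operatorname{tr}Q\le Cs$ and $\|Q\|_F^2\le\|Q\|_{op}\operatorname{tr}Q\le C\eta^2$. Lemma 14 gives
$$\hat{\mathbb E}[\pi^2\mathbb I_{\Omega_j^c}]\le C\eta^2 .$$

Now draw $k$ and $k'$ independently and uniformly from $\Omega_j$. On $\Omega_j$, the label $\phi^{k,k'}$ differs from $\operatorname{sgn}(x_j^{k*})\sigma_j$ only if at least one of them errs. Outside $\Omega_j$, it differs only if both err. The expected mass of incorrect labels is therefore at most
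$$\hat{\mathbb E}[2\pi\mathbb I_{\Omega_j}+\pi^2\mathbb I_{\Omega_j^c}]\le C\eta^2 .$$
Some pair attains this bound. By Lemma 7(c), its candidate is within $C\eta\le\Delta_1$ of $\pm a_j$. ∎

## C Lower Bounds: Proof of Theorem 3

We construct a code $x$ and an orthogonal matrix $U$ with small entries such that $Ux$ has the same law as $x$. Then $A$ and $AU$ generate the same data for *every* matrix $A$, and it remains to choose $A$. Symbols introduced in this appendix are local to it.

### C.1 The Transform

Let $q=2^\ell$ and $\mathbb F=\mathbb F_q$. Put $\psi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. On $\mathbb F^2$ define
$$[a,u]=a_1u_2+a_2u_1 .$$
This form is symmetric, alternating and non-degenerate. So every one-dimensional subspace of $\mathbb F^2$ is its own orthogonal complement.

Call $f:\mathbb F^2\times\mathbb F\to\mathbb R$ *odd* if $f(u,z+1)=-f(u,z)$. Choosing one representative from each pair $\{z,z+1\}$ identifies the odd functions with $\mathbb R^r$, where $r=q^3/2$. The $q/2$ coordinates with a given $u$ form a *fibre*. On odd functions, define a normalized sum over planes by
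$$(Uf)(a,c)=\frac1q\sum_{u\in\mathbb F^2}f(u,c+[a,u]).$$
The result is again odd. Each plane meets each fibre once, so $\|U\|_\infty\le1/q$.

**Lemma 17.** *The $r$ sign vectors*
$$f_{\lambda,e}(u,z)=\psi\big(\lambda z+\lambda u_1u_2+[e,u]\big),\qquad\operatorname{Tr}\lambda=1,\quad e\in\mathbb F^2,$$
*are orthogonal and satisfy $Uf_{\lambda,e}=\psi(e_1e_2/\lambda)f_{\lambda,e}$. Hence $U$ is symmetric and orthogonal. More than half of these vectors have eigenvalue $+1$.*

**Proof.** The functions are odd because $\psi(\lambda)=-1$. Orthogonality follows by summing over $z$ when the values of $\lambda$ differ, and over $u$ otherwise.

Put $w=e+\lambda a$. Summing first over $u_2$, which forces $\lambda u_1=w_1$, we get
$$(Uf_{\lambda,e})(a,c)=\frac{\psi(\lambda c)}q\sum_u\psi(\lambda u_1u_2+w_1u_2+w_2u_1)=\psi(\lambda c+w_1w_2/\lambda).$$
Since $w_1w_2/\lambda=e_1e_2/\lambda+[e,a]+\lambda a_1a_2$, the eigenvalue is as stated. Finally, $\sum_e\psi(e_1e_2/\lambda)=q>0$ for each $\lambda$. ∎

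We call these eigenvectors *positive* or *negative* according to their eigenvalue.

### C.2 The Code Distribution

Let $\chi(z)=\mathbb I(z=0)-\mathbb I(z=1)$. For a one-dimensional subspace $V\subset\mathbb F^2$, points $v,b\in\mathbb F^2$ and $t\in\mathbb F$, define the signed line
$$g_{V,v,b,t}(u,z)=\mathbb I(u\in v+V)\,\chi(z+[b,u]+t).$$
As a vector in $\mathbb R^r$, it has one entry $\pm1$ in each of $q$ fibres and is zero elsewhere. Replacing $t$ by $t+1$ negates it. Its transform is
$$(Ug_{V,v,b,t})(a,c)=\frac1q\sum_{u\in v+V}\chi(c+[a+b,u]+t).$$
If $a\notin b+V$, then $[a+b,u]$ runs once through $\mathbb F$ and the sum vanishes. Otherwise $[a+b,u]=[a+b,v]$ in every term. Therefore
$$Ug_{V,v,b,t}=g_{V,\,b,\,v,\,t+[b,v]}. \tag{7}$$

Set
$$\vartheta=\frac{(s-1)(q/2-1)}{(h-1)(r-1)} .$$
Since $(s-1)/(r-1)\le s/r=2h/q^2$, we have $0<\vartheta\le2/q<1$. Draw $V$ uniformly and put
$$x=\sum_{i=1}^hg_{V,v^i,b^i,t^i},$$
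where the parameters are drawn in one of two ways.

- *Type I, with probability $1-\vartheta$.* The points $v^1,\dots,v^h$ are uniform subject to lying in distinct cosets of $V$. The points $b^1,\dots,b^h$ are drawn independently in the same way. The $t^i$ are independent and uniform.
- *Type II, with probability $\vartheta$.* All $v^i$ equal one uniform point, and all $b^i$ equal an independent uniform point. Independently, the $t^i$ are uniform subject to being distinct modulo $\{0,1\}$.

The second type supplies the pairs of coordinates within a fibre, which the first type misses.

**Lemma 18.** *The vector $x$ satisfies (C1) and (C2), with $\mathcal D$ uniform on $\{\pm1\}$. Moreover, $Ux$ has the same law as $x$.*

**Proof.** The map $(v^i,b^i,t^i)_i\mapsto(b^i,v^i,t^i+[b^i,v^i])_i$ preserves the parameter law of each type. By (7), $Ux$ has the same law as $x$.

In both types the summands have disjoint supports. So $x$ has exactly $s=hq$ non-zero entries, all equal to $\pm1$. It remains to find the law of each pair of coordinates.

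*Coordinates in the same fibre.* They can both be active only in Type II. In that type the fibre is used with probability $1/q$, and its active coordinates then form a uniform $h$-subset. So both are active with probability
$$\frac\vartheta q\cdot\frac{h(h-1)}{(q/2)(q/2-1)}=\frac{s(s-1)}{r(r-1)} .$$
They then come from different summands. The law is invariant under replacing a single $t^i$ by $t^i+1$, so their signs are independent and uniform.

*Coordinates in different fibres $u\ne u'$.* For $a\in\mathbb F^2$ and $c\in\mathbb F$, the substitution $z\mapsto z+[a,u]+c$ adds $a$ to every $b^i$ and $c$ to every $t^i$. It therefore preserves the law of $x$. The pair $([a,u]+c,[a,u']+c)$ takes every value in $\mathbb F^2$. Hence the law of $(x(u,z),x(u',z'))$ does not depend on $(z,z')$. By oddness, this law is invariant under negating either entry, so the signs are again independent and uniform.

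The probability that both coordinates are active is thus $\mathbb E[n_un_{u'}]/(q/2)^2$, where $n_u$ counts the active coordinates in fibre $u$. The law of $(n_u)_u$ is invariant under the affine group of $\mathbb F^2$, which is 2-transitive. So this probability is the same for all pairs in different fibres.

Finally, the probabilities of all ordered pairs sum to $s(s-1)$. Pairs within a fibre have exactly the average probability $s(s-1)/(r(r-1))$, so the remaining pairs have it too. ∎

### C.3 The Dictionaries

In each case we take $B=AU$. By Lemma 18, $Ax$ and $Bx$ have the same distribution.

Suppose the rows of $A$ are $w_if_i^\top$, where the $f_i$ are eigenvectors from Lemma 17 and $\sum_iw_i^2=1$. Then $A$ has unit columns, and $B$ is obtained from $A$ by negating its negative rows. In particular, $B^\top B=A^\top A$.

*Part (a).* Take all $r$ eigenvectors, with weights $1/\sqrt d$. Then $A$ is orthogonal and $A^\top B=U$. Match each negative row $f_-$ with its own positive row $f_+$, and replace these two rows by
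$$(f_++f_-)^\top/\sqrt{2d}\qquad\text{and}\qquad(f_+-f_-)^\top/\sqrt{2d}. \tag{8}$$
This multiplies $A$ and $B$ on the left by the same orthogonal matrix, so all inner products between columns are unchanged. Now $B$ is obtained from $A$ by swapping the two rows in each pair. Every entry of $A-B$ is therefore $0$ or $\pm\sqrt{2/d}$.

*Part (b).* Draw $d$ eigenvectors independently and uniformly, with weights $1/\sqrt d$. Then $\mathbb E[A^\top A]=I$ and $\mathbb E[A^\top B]=U$. By Hoeffding's inequality, with probability at least $1-4/r\ge7/8$, all entries of both matrices are within $\sqrt{6\log r/d}\le\eta/s\le1/8$ of their means. This gives (A1) and $\|A^\top B\|_\infty\le3/8$.

For (A2) we use the following case of [10, Theorem 12.31]. Sample $d\ge C'k\log^4r$ rows independently and uniformly from an $r\times r$ Hadamard matrix, where $C'$ is an absolute constant, and divide by $\sqrt d$. Then with probability at least $1-r^{-\log^3r}$, the restricted isometry constant of order $k$ is at most $1/2$. Taking $k=\lceil s^2/\eta^2\rceil$ gives (A2) with $\Lambda=2$, with probability at least $7/8$.

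By Lemma 17, at least half of the sampled rows are positive with probability at least $1/2$. So all three events hold for some choice of rows. Apply (8) to that choice.

*Part (c).* Take $m=1$ and $M=2$, so that the constant of [7] is $C_b=1/8000$. Put $\beta=C_b/s$. Besides unit columns and incoherence, the conditions of [7] on the dictionary and the initial estimate are
$$\|A\|_\infty\le\beta,\qquad\|A_j\|_\infty>\tfrac34\beta,\qquad\|A_j\pm A_l\|_\infty\ge\tfrac32\beta\ \ (j\neq l),\qquad\|A^{(0)}-A\|_\infty\le\tfrac12\beta. \tag{9}$$
Choose $c_0\le C_b/2$ small enough that their sparsity bound holds with $\mu=1$. Then $1/\sqrt d\le\beta/2$. Their lower bound on $m$ also holds: with $R^{(0)}=\beta/2$,
$$32R^{(0)}M\big(R^{(0)}(s+1)+s/\sqrt d\big)\le128C_b^2<1 .$$

The elements of trace one span $\mathbb F$ over $\mathbb F_2$. Choose a basis $\lambda_1,\dots,\lambda_\ell$ among them, and let $\mathcal H$ consist of the $3\ell$ positive eigenvectors
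$$f_{\lambda_i,0},\qquad f_{\lambda_1,(\lambda_i,0)},\qquad f_{\lambda_1,(0,\lambda_i)},\qquad i=1,\dots,\ell .$$
For any two distinct coordinates $(u,z)$ and $(u',z')$, the product $f(u,z)f(u',z')$ takes both signs as $f$ ranges over $\mathcal H$. There are two cases.

- If $u\ne u'$, one of the vectors $e=(\lambda_i,0)$ or $e=(0,\lambda_i)$ has $\psi([e,u+u'])=-1$. Then $f_{\lambda_1,e}$ and $f_{\lambda_1,0}$ give opposite products.
- If $u=u'$, the products for $f_{\lambda_i,0}$ are $\psi(\lambda_i(z+z'))$. They are all $+1$ only if $z+z'=0$, and all $-1$ only if $z+z'=1$. Neither holds for distinct coordinates.

Now take all $r$ eigenvectors as the rows of $A$. Give those in $\mathcal H$ weight $\beta$, and the others a common weight $w>0$ with
$$3\ell\beta^2+(r-3\ell)w^2=1 .$$
This is possible because $3\ell\beta^2\le3\ell C_b^2/(4q^2)\le1/\sqrt d$. Since $\beta\ge1/\sqrt d$, we have $w\le1/\sqrt d\le\beta/2$.

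The rows in $\mathcal H$ are common to $A$ and $B$. They give the second and third conditions in (9) for both matrices, and the first is immediate. The entries of $A-B$ have magnitude at most $2w$, so $(A+B)/2$ satisfies the last condition for both. Finally,
$$A^\top A=rw^2I+E,\qquad A^\top B=rw^2U+E,\qquad E=(\beta^2-w^2)\sum_{f\in\mathcal H}ff^\top ,$$
and $\|E\|_\infty\le3\ell\beta^2\le1/\sqrt d$. Hence both dictionaries are incoherent with $\mu=1$, and $\|A^\top B\|_\infty\le1/q+1/\sqrt d<1/2$. ∎
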